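# Limits on Ordinal Refinements of Maximal Fairness in Multirate Multicast Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When utility functions have jumps, a maxmin fair allocation may not exist, and a lexicographically optimal one is NP-hard to compute. Sarkar and Tassiulas therefore adopted maximal fairness. We determine how far this notion can be strengthened among rules that compare allocations only through the order of the utilities that change, ignoring receiver identities.

For each $q$ we define a stronger rule $\mathcal D_q$, which also considers pushing at most $q$ receivers down to a utility level in order to lift more receivers above it. We attain $\mathcal D_q$ for general utilities in at most $M$ iterations, where $M$ is the number of receivers. For fixed $q$ and explicitly listed layers, this takes polynomial time.

Every strengthening of this kind that is contained in no $\mathcal D_q$ either has no fair allocation in some one-link network, or is PLS-hard, or has no polynomial time algorithm under the Exponential Time Hypothesis. For deterministic algorithms that use feasibility queries, the same boundary holds unconditionally. The lower bounds need only unicast sessions with unequal layer bandwidths.

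## 1 Introduction

Layered coding lets a multicast source serve each receiver at its own rate. A layer is delivered whole or not at all, so a link often cannot treat two equally deserving receivers alike. A notion of fairness must then say which unequal outcomes are acceptable.

Sarkar and Tassiulas [16] studied this question for very general utility functions. In their model a maxmin fair allocation may fail to exist, and finding a lexicographically optimal one is NP-hard [15]. They gave an algorithm that attains a third notion, maximal fairness, in polynomially many iterations. They also suggested that this notion is probably the best available choice.

There is much room between maximal fairness and lexicographic optimality. Consider three changes of utilities:

$$(0,9)\to(10,8),\qquad (1,0,0)\to(0,1,1),\qquad (0,1)\to(100,0).$$

The first ends the starvation of a receiver at little cost. The second starves one receiver instead of two. The third starves one receiver either way, but gives far more to the receiver that is served. All three are lexicographic improvements, and maximal fairness requires none of them.

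An operator may ask for a maximally fair allocation that leaves no change of a given kind available. For networks with explicitly listed layers, we show that the request can be met in polynomial time for the first two kinds, and is PLS-complete for the third. More generally, we classify every such request, including those that list infinitely many kinds of change.

We now discuss earlier work. The comparison underlying maximal fairness is due to Sarkar and Sivarajan [14]. Our weakest rule, $\mathcal D_0$, is the *discrimin* order of decision theory. Dubois and Fortemps [3] compute discrimin and lexicographic optima by saturating sets of constraints level by level. Axiomatic treatments of these orders appear in [4, 6], and our nonexistence result is in their spirit. Hartman et al. [7] relax lexicographic optimality numerically, which is a different direction. We know of no earlier classification by complexity of the rules between these orders.

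The closest lower bounds concern particular local search problems. Weighted independent set with 3-swaps is PLS-complete [11], as is Max-4-SAT with lexicographic weights [17]. The bounds of [12], which grow with the swap size, concern improving a *given* solution. The parameterized hardness results of [5] concern reaching a local optimum by improving steps. We need hardness of finding *any* acceptable allocation by *any* method, and we need it when the only extra requirement is one arbitrarily prescribed kind of change.

Several of our ingredients are borrowed. The algorithm combines level by level saturation [3, 16] with bounded swaps as in [8]. The PLS reduction stores a witness for each positive answer of a binary search, an idea used by Buss and Krajíček [2]. The reductions from satisfiability split the variables into blocks as in [13], and encode the blocks by polynomial shares [18] or by parity.

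Section 2 describes the utility functions. Section 3 presents the network model and the fairness rules. Section 4 gives the algorithm and states the theorems, which are proved in Section 5. Section 6 concludes.

## 2 Utility Functions

The utility set $A_i$ of session $i$ is the range of its utility function. For $x\in A_i$, the least bandwidth yielding utility $x$ is $\Upsilon_i(x)$.

We keep the assumptions of [16] and use the following consequences. The set $A_i\subseteq[0,\infty)$ is closed and unbounded. The function $\Upsilon_i$ is strictly increasing, unbounded and continuous on $A_i$. Only right continuity is assumed in [16]. Left continuity follows because, if $x_k\uparrow x$ in $A_i$, monotonicity forces the bandwidth $\sup_k\Upsilon_i(x_k)$ to have utility $x$.

A session is *layered* if its utility is the number of layers received. It is described by a finite list of positive integer layer bandwidths. Its receivers have minimum utility $0$ and maximum utility equal to the length of the list. Our algorithm handles general utilities, while our lower bounds use only layered sessions.

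## 3 Network Model and Fairness Rules

There are $M$ receivers. Receiver $s$ belongs to session $\chi(s)$ and has a fixed path. It has a minimum utility $\mu_s\in A_{\chi(s)}$ and possibly a maximum utility, which can be represented by a private link. An allocation $\vec r$ is *feasible* if each $r_s\in A_{\chi(s)}$ respects these limits and, for every link $l$,

$$\sum_{i\text{ crossing }l}\Upsilon_i(\lambda_{il})\le C_l .$$

Here $C_l$ is the capacity, and $\lambda_{il}$ is the largest utility of a receiver of session $i$ whose path contains $l$. We assume that a feasible allocation exists. The feasible set is compact, and lowering utilities to other permitted values preserves feasibility.

A *layered network* has only layered sessions. We write $n$ for the length of its description and $h$ for the largest number of layers in a session. We specify unicast networks by listing the sessions on each link. Any such specification can be realized by joining the listed links with private links of ample capacity.

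Vectors are compared *lexicographically* after sorting their components in increasing order. Thus the smaller vector has more copies of the least value whose multiplicities differ.

Let $\vec r\ne\vec r\,'$. The *exchange* from $\vec r$ to $\vec r\,'$ is the list of pairs $(r_s,r'_s)$ with $r_s\neq r'_s$. Two lists represent the same exchange if they agree after reordering the pairs and relabelling all values by a strictly increasing map. A feasible allocation *admits* an exchange if that exchange leads from it to another feasible allocation.

A *rule* $\mathcal R$ is any set of exchanges. A feasible allocation is *$\mathcal R$-fair* if it admits no exchange in $\mathcal R$.

Maximal fairness [16] is $\mathcal F$-fairness for the following rule. An exchange belongs to $\mathcal F$ if, for each of its pairs $(x,y)$ with $y<x$, it has a pair $(x',y')$ with $x'<y'\le y$. A *refinement* is a rule containing $\mathcal F$.

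The *floor* of an exchange is the least value $a$ occurring in it. A pair $(a,y)$ is a *lift*, and a pair $(x,a)$ is a *demotion*. An exchange is *improving* if its new values are lexicographically greater than its old values. Every exchange is of exactly one of three types.

1. It is *non-improving*.
2. It is *indirect*: it is improving and has equally many lifts and demotions.
3. It is *direct*: it has more lifts than demotions, and is therefore improving. Its *cost* is the number of demotions.

Let $\mathcal D_q$ be the set of direct exchanges of cost at most $q$. These exchanges may change any number of receivers. An exchange in $\mathcal F$ has no demotion, so

$$\mathcal F\subseteq\mathcal D_0\subseteq\mathcal D_1\subseteq\cdots .$$

If all exchanges in $\mathcal R$ are improving, then a lexicographically optimal allocation is $\mathcal R$-fair, so an $\mathcal R$-fair allocation exists.

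*Example 3.1:* Two sessions share a link of capacity 2. Their utilities at bandwidths $0,1,2,3,\dots$ are $0,10,20,30,\dots$ and $0,8,9,10,\dots$, and are constant between integers. The allocation $(0,9)$ is maximally fair, although $(10,8)$ is feasible. In contrast, a $\mathcal D_0$-fair allocation always maximizes the minimum utility, since an exchange that raises the minimum has no demotion.

*Example 3.2:* One long session crosses $k\ge2$ links of unit capacity, each of which also carries its own short session. Every session has one unit layer. Serving only the long session is $\mathcal D_0$-fair, and starves $k$ receivers. The only $\mathcal D_1$-fair allocation serves all the short sessions.

## 4 Algorithm and Limits for Computation of Fair Allocations

We first give an algorithm for $\mathcal D_q$-fairness. It uses the following notation.

$S$ is the set of unsaturated receivers. A receiver outside $S$ has been given its final utility $r_s$.

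$v_s(\theta)$ is the least element of $A_{\chi(s)}$ that is at least $\max(\theta,\mu_s)$.

$\vec w(\theta)$ gives $v_s(\theta)$ to each $s\in S$ and $r_s$ to each $s\notin S$.

A set $I\subseteq S$ is *liftable* at level $a$ if, for some $\epsilon>0$, raising every $s\in I$ to $v_s(a+\epsilon)$ in $\vec w(a)$ gives a feasible allocation.

The steps are as follows.

1. Let $S$ contain all receivers.
2. Compute $a=\max\{\theta\ge0:\vec w(\theta)\text{ is feasible}\}$ and $T=\{s\in S:v_s(a)=a\}$.
3. Set $I=\emptyset$. While there is a liftable $I'\subseteq T$ with $|I'|=|I|+1$ and $|I\setminus I'|\le q$, replace $I$ by $I'$.
4. For each $s\in T\setminus I$, set $r_s=a$ and remove $s$ from $S$.
5. Stop if $S=\emptyset$. Otherwise return to step 2.

To test whether $I\subseteq T$ is liftable, move each $s\in I$ to $\inf(A_{\chi(s)}\cap(a,\infty))$. By continuity and strict monotonicity of the $\Upsilon_i$, the set is liftable exactly when the resulting vector is feasible and has no full link $l$ carrying some $s\in I$ with $\lambda_{\chi(s)l}=a$. In a layered network this is a single feasibility test.

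**Theorem 1 (Bounded-Cost Theorem)** *Fix $q\ge0$. In every network of Section 3, the algorithm outputs a $\mathcal D_q$-fair allocation after at most $M$ iterations and $O(M^{2q+3})$ liftability tests. In layered networks it runs in time $n^{2q+O(1)}$.*

We prove lower bounds on both time and queries. A *query algorithm* is a deterministic algorithm that is told the sessions, receivers and layers of a layered network, but not its links. It may ask whether any given allocation is feasible.

PLS is the class of polynomial local search problems [10]. The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT with $N$ variables has no $O(2^{\delta N})$ time algorithm. Its strong form (SETH) says that for every $\delta<1$ there is a $\kappa$ for which $\kappa$-SAT has no such algorithm [9].

**Theorem 2 (Obstruction Theorem)** *Fix a refinement $\mathcal R$.*

1. *If $\mathcal R$ contains a non-improving exchange, then some layered unicast network with one link has no $\mathcal R$-fair allocation.*

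*Suppose instead that all exchanges in $\mathcal R$ are improving, and consider finding an $\mathcal R$-fair allocation in a layered unicast network.*

2. *If $\mathcal R$ contains an indirect exchange, the problem is PLS-hard, even with at most four sessions per link and only three layer bandwidths, all polynomially bounded. Without the restriction on links, query algorithms need $2^{(M+h)^{\Omega(1)}}$ queries.*
3. *If $\mathcal R$ contains a direct exchange of cost $q\ge2$, an $O(n^c)$ time algorithm with $c\ge1$ would decide $\kappa$-SAT in time $2^{cN/q}\,\mathrm{poly}(N)$ for every fixed $\kappa$. Query algorithms need $\Omega(M^q)$ queries, even for bounded $h$.*

Together these theorems identify the tractable refinements.

**Theorem 3 (Classification Theorem)** *For a refinement $\mathcal R$, consider the following statements.*

- *(a) $\mathcal R\subseteq\mathcal D_q$ for some $q$.*
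- *(b) A query algorithm finds an $\mathcal R$-fair allocation in every layered network with $\mathrm{poly}(M,h)$ queries.*
- *(c) A polynomial time algorithm finds an $\mathcal R$-fair allocation in every layered network.*

*Statements (a) and (b) are equivalent, and they imply (c). If ETH holds and some PLS problem has no polynomial time algorithm, all three are equivalent.*

**Corollary 1** *For every fixed $k\ge2$, it is PLS-complete to find, in a layered network, a maximally fair allocation that cannot be improved lexicographically by changing at most $k$ receivers.*

Finally, under SETH the exponent in Theorem 1 is optimal up to an additive constant.

**Theorem 4 (Exponent Theorem)** *Assume SETH, and fix $q\ge3$ and $\epsilon>0$. No algorithm finds a $\mathcal D_q$-fair allocation in time $O(n^{2q-3-\epsilon})$, even when every session is unicast and has one unit layer.*

## 5 Proof of Theorems 1 to 4

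The first subsection gives two properties of layered networks and settles part 1 of Theorem 2. The second proves Theorem 1. The next two treat indirect and direct exchanges, and the last proves Theorems 3 and 4.

### 5.1 General Properties of Layered Networks

The first lemma is our tool for extracting information from maximal fairness. Given $\vec r$ and a receiver $s$, the *test vector* $\vec r^{\,(s)}$ gives $r_s+1$ to $s$ and $\min(r_t,r_s+1)$ to every other receiver $t$.

**Lemma 1** *A feasible allocation of a layered network is maximally fair if and only if all its test vectors are infeasible.*

**Proof of Lemma 1:** The exchange from $\vec r$ to $\vec r^{\,(s)}$ belongs to $\mathcal F$. Conversely, suppose an exchange in $\mathcal F$ leads to a feasible $\vec r\,'$. Among the receivers that gain, choose $s$ with the least $r'_s$. Every receiver that loses keeps at least $r'_s\ge r_s+1$. Hence $\vec r^{\,(s)}\le\vec r\,'$ componentwise, and $\vec r^{\,(s)}$ is feasible. □

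The next lemma shows that one link can force any prescribed multiset of utilities. A *graded* session with parameters $\Lambda,H$ has $H$ layers, of bandwidths $\Lambda^{H-1},\dots,\Lambda,1$ in this order. Let $\Upsilon$ denote its bandwidth function.

**Lemma 2** *Let $k<\Lambda$ graded unicast sessions share one link of capacity $\sum_j\Upsilon(x_j)$, where $\vec x\in\{0,\dots,H\}^k$. A vector $\vec r\in\{0,\dots,H\}^k$ is feasible exactly when it is lexicographically at most $\vec x$. If it is lexicographically smaller, one of its test vectors is feasible.*

**Proof of Lemma 2:** Let $\nu_j(\vec r)$ count the components that are at least $j$. The load is $\sum_{j=1}^H\nu_j(\vec r)\Lambda^{H-j}$, whose digits in base $\Lambda$ are $\nu_1,\dots,\nu_H$. Both the comparison of loads and the lexicographic comparison are decided by the first differing digit. This proves the first claim.

If $\vec r$ is smaller and $j$ is the first differing digit, then

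$$\nu_j(\vec r)<\nu_j(\vec x)\le\nu_{j-1}(\vec x)=\nu_{j-1}(\vec r).$$

So some $s$ has $r_s=j-1$. Its test vector has digits $\nu_1(\vec r),\dots,\nu_{j-1}(\vec r),\nu_j(\vec r)+1,0,\dots,0$, and is feasible. □

**Proof of Theorem 2, part 1:** Write the non-improving exchange as $(x_1,y_1),\dots,(x_k,y_k)$, with values in $\{0,\dots,H\}$. Take the network of Lemma 2. By Lemmas 1 and 2, every maximally fair allocation is a rearrangement of $\vec x$. The same rearrangement of $\vec y$ is feasible. Thus every maximally fair allocation admits the exchange. □

For the other two parts we fix an exchange $\pi$, relabelled to have integer values and floor $0$. Its pairs are

- lifts $(0,y_1),\dots,(0,y_p)$;
- demotions $(x_1,0),\dots,(x_q,0)$;
- *upper rises* $(\alpha_t,\beta_t)$ with $0<\alpha_t<\beta_t$;
- *upper falls* $(x,y)$ with $x>y>0$.

For each upper fall $(x,y)$, add an isolated session with $x$ unit layers and enough capacity for all of them. It has utility $x$ in every maximally fair allocation, and can always be lowered to $y$. We include these sessions in both constructions without further mention.

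### 5.2 Proof of the Bounded-Cost Theorem

**Proof of Theorem 1:** Each $v_s$ is nondecreasing and unbounded. It is left continuous because the utility set is closed. Since the feasible set is compact, the maximum in step 2 exists whenever some $\vec w(\theta)$ is feasible. Initially $\vec w(0)$ is feasible.

For $s\in S\setminus T$ we have $v_s(a)>a$, so $v_s(a+\epsilon)=v_s(a)$ for small $\epsilon$. If $T$ were liftable, $\vec w(a+\epsilon)$ would therefore be feasible, contrary to the choice of $a$. The set $I$ is always liftable, so $T\setminus I\ne\emptyset$. Hence there are at most $M$ iterations.

After step 4, liftability of $I$ shows that the updated $\vec w(a+\epsilon)$ is feasible for small $\epsilon$. Thus the levels $a$ increase strictly, and the output $\vec r$ is feasible.

Suppose an exchange in $\mathcal D_q$ with floor $a$ leads from $\vec r$ to a feasible $\vec r\,'$. Let $U$ be the lifted receivers and $V$ the demoted ones, so that $|V|<|U|$ and $|V|\le q$. Since $U\ne\emptyset$, some iteration has level $a$. Take $S,T,I$ from that iteration, just before step 4.

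Receivers outside $S$ have utility below $a$, so the exchange leaves them unchanged. Each $s\in S$ has $r'_s\ge a$, and hence $r'_s\ge v_s(a)$. Therefore $\vec r\,'\ge\vec w(a)$.

We have $U\subseteq T\setminus I$. A receiver of $V$ has $a$ as a permitted utility and finishes above $a$, so $V\subseteq I$. Every receiver in $(I\setminus V)\cup U$ exceeds $a$ under $\vec r\,'$, so this set is liftable. Keeping only $|V|+1$ members of $U$ gives a set $I'$ that step 3 would have accepted. This contradiction proves $\mathcal D_q$-fairness.

In each iteration, step 3 makes at most $M+1$ searches among $O(M^{2q+1})$ sets. In a layered network, step 2 takes at most $h+1$ feasibility tests. The stated bounds follow. □

### 5.3 Indirect Exchanges

We reduce from the iteration problem [1]. The input is a circuit $f:\{0,1\}^m\to\{0,1\}^m$ with $f(0)>0$, where strings are read as integers with the most significant bit first. Call $u$ *live* if $f(u)>u$. A *solution* is a live $u$ such that $f(u)$ is not live.

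This problem is PLS-hard. Given a local maximization problem, encode each candidate by a leading 1, then its value, then the candidate itself. Let $f$ map $0$ to the initial code, map each code to that of a better neighbor when there is one, and fix all other strings. If $u$ is a solution, $f(u)$ encodes a local optimum.

We pass through an intermediate object. A *control system* consists of

- Boolean variables $z_e$;
- an ordered list of *control bits* $g_1,\dots,g_G$, including distinct bits $W(e,b)$ for every variable index $e$ and every $b\in\{0,1\}$;
- *forbidden sets*, each containing at least one control bit and possibly some literals $[z_e=b]$.

A forbidden set is *complete* if all its bits are 1 and all its literals are true. An assignment $z$ determines the control bits as follows. Start with all bits 0, and in order set each to 1 unless this completes a forbidden set.

The assignment is *unstable* if, for some $e$ and $b=1-z_e$,

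1. $W(e,b)=1$ and $W(e,1-b)=0$, and
2. changing $z_e$ to $b$, with all control bits held fixed, completes no forbidden set.

Otherwise it is *stable*. The next lemma shows that stable assignments are hard to find.

**Lemma 3** *From $f$ one can build in polynomial time a control system, with forbidden sets of size at most four, such that every stable assignment yields a solution in polynomial time.*

**Proof of Lemma 3:** Let $\tau(u)$ be $u$ followed by the gate values of a circuit that tests whether $u$ is live. There is a 3-CNF formula $\varphi$ of polynomial size whose satisfying assignments are exactly the strings $\tau(u)$ with $u$ live. The variables form $m$ *registers*, each as long as $\tau(u)$. Write $z_{ji}$ for position $i$ of register $j$.

The first control bits are $K_1,\dots,K_m$. For each $j$ we forbid

- $K_j$ together with the literals that falsify a clause of $\varphi$ in register $j$, for each clause;
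- $\{K_j,[z_{jj}=0]\}$;
- $\{K_j,K_i,[z_{ji}=0]\}$, for each $i<j$.

Consequently,

$$K_j=1\iff \text{register } j \text{ holds }\tau(u)\text{ for a live }u\text{ with }u_j=1\text{ and }u_i\ge K_i\text{ for all }i<j. \tag{1}$$

A new bit $g$ computes the NOR of one or two earlier bits if we forbid $g$ together with each of them. Hence later bits can evaluate any circuit on earlier ones. Introduce the complements $\bar K_j$ in this way. Next, for $i,j\le m$, introduce a bit $X_{ji}$ with forbidden sets $\{X_{ji},\bar K_j\}$ and $\{X_{ji},[z_{ji}=0]\}$. Then $X_{ji}=K_j\wedge z_{ji}$.

The remaining bits are NOR gates that perform the following computation on $K$ and $X$. If the string $K=K_1\cdots K_m$ is zero, put $u=0$. Otherwise put $u=X_{j^*1}\cdots X_{j^*m}$, where $j^*$ is the last index with $K_{j^*}=1$. By (1), $u$ is live and $u\ge K$. Thus $u'=f(u)>K$.

Let $j$ be the first position where $u'$ and $K$ differ, so $u'_j=1$ and $K_j=0$. Set $W(e,b)=1$ exactly when $e$ is a position of register $j$ and $b$ is the corresponding bit of $\tau(u')$.

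Suppose $u$ is not a solution. Then $u'$ is live. If register $j$ held $\tau(u')$, (1) would give $K_j=1$. So the register differs from $\tau(u')$ at some position $e$, and the first condition for instability holds there. Every forbidden set with a literal of register $j$ contains $K_j$ or some $X_{ji}$. These bits are all 0, so the second condition holds too. □

We now realize a control system in a network. Maximal fairness will force the correct control bits, and the exchange $\pi$ will flip a variable.

**Lemma 4** *Fix $\pi$ with $p=q\ge1$. From a control system with forbidden sets of size at most $c\ge2$, one can build in polynomial time a layered unicast network with at most $c$ sessions per link and three layer bandwidths, each $O(cG)$. Every maximally fair allocation encodes an assignment $z$ and its control bits. If $z$ is unstable, the allocation admits $\pi$.*

**Proof of Lemma 4:** Relabel the nonzero values of $\pi$ as integers in $[G+1,H-1]$, where $H=G+O(1)$. Layers are *small*, *medium* or *large*, with bandwidths $1$, $D=3H$ and $B=5cH$. The sessions are as follows, and all unspecified layers are small.

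| Session | Number of layers | Large layer | Medium layer |
|---|---|---|---|
| $P(e,b,k)$, for all $e,b$ and $1\le k\le q$ | $H$ | $1$ | $x_k+1$ |
| $g_i$, for each control bit | $i+1$ | $i+1$ | none |
| $U(e,b,t)$, for all $e,b$ and each upper rise $t$ | $\beta_t$ | $\alpha_t+1$ | none |

A session is *on* if it receives its large layer, and *off* otherwise.

To *exclude* a set $E$ of at most $c$ sessions, put them on a link of capacity $|E|B-1$. Their small and medium layers total at most $4cH<B$. So the link is overloaded exactly when all of them are on. We exclude

- (L1) $\{P(e,0,k),P(e,1,k')\}$, for all $e,k,k'$;
- (L2) every forbidden set, with each literal $[z_e=b]$ represented by $P(e,b,1)$;
- (L3) $\{U(e,b,t),P(e,1-b,1)\}$ and $\{U(e,b,t),W(e,1-b)\}$, for all $e,b,t$.

There is one further family of links.

- (L4) For all $e,b,k$, the sessions $P(e,b,k)$ and $W(e,1-b)$ share a link of capacity $2B+D-1$.

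The small layers on an (L4) link total less than $D$. So it is overloaded exactly when $W(e,1-b)$ is on and $P(e,b,k)$ has utility above $x_k$.

Let $\vec r$ be maximally fair. Small layers never decide whether a link is overloaded, so

$$\text{no session stops just before a small layer.} \tag{2}$$

*The assignment.* Fix $e$. By (L1), for some $b$ all sessions $P(e,1-b,k)$ are off. Suppose some $P(e,b,k)$ is off too. In its test vector all utilities are at most 1, so all control sessions and all sessions $U$ are off. The (L1) links are also respected. This contradicts Lemma 1. Hence all $P(e,b,k)$ are on, and we put $z_e=b$.

*The control bits.* If $g_i$ is on, feasibility shows that it completes no forbidden set with the true literals and the earlier control sessions that are on.

If $g_i$ is off, its utility is $i$ by (2). In its test vector $g_i$ is on, and the sessions $P$ and the earlier control sessions keep their status. The later control sessions and the sessions $U$ are off, and no medium layer is received. By Lemma 1 this vector is infeasible. So $g_i$ must complete a forbidden set with true literals and earlier control sessions that are on.

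By induction on $i$, the control sessions display exactly the bits determined by $z$.

*The exchange.* Suppose $z$ is unstable at $e$, and let $b=1-z_e$. Then $W(e,b)$ is on and $W(e,1-b)$ is off. The current utilities satisfy the following.

- Each $P(e,b,k)$ has utility $0$.
- Each $P(e,1-b,k)$ has utility $x_k$, by (L4) and (2).
- Each $U(e,b,t)$ is off because $P(e,1-b,1)$ is on. By (2), its utility is $\alpha_t$.
- Each $U(e,1-b,t)$ is off because $W(e,b)$ is on.

Move every $P(e,b,k)$ to $y_k$, every $P(e,1-b,k)$ to $0$, and every $U(e,b,t)$ to $\beta_t$. This is the exchange $\pi$.

The (L1) links are respected because one side of each variable is off. The (L2) links are respected by the second condition for instability. On an (L3) link, a session that has just turned on is paired with $P(e,1-b,1)$, $W(e,1-b)$ or some $U(e,1-b,t)$. All of these are now off. The (L4) links of the lifted sessions contain $W(e,1-b)$, which is off. Thus the new allocation is feasible. □

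**Proof of Theorem 2, part 2:** An $\mathcal R$-fair allocation is maximally fair and does not admit $\pi$. By Lemmas 4 and 3 it yields a solution for $f$. This proves PLS-hardness.

For the query bound, let $f$ be an arbitrary function with $f(0)>0$. We make two changes in Lemma 3.

- Take $\tau(u)=u$, and let $\varphi$ have one clause excluding each string that is not live.
- Compute the bits of $u$ and their complements by NOR gates, but compute $W$ from a table. For each value of $(K,u)$ at which $W(e,b)$ should be 0, forbid $W(e,b)$ together with the $2m$ bits or complements that spell this value. If $f(u)\le K$, all $W(e,b)$ should be 0.

Stable assignments still yield solutions, by the same proof. Apply Lemma 4 with $c=2m+1$. The sessions and layers do not depend on $f$, and $M+h=\mathrm{poly}(m)$.

A query that turns on two opposite literals, or a bit and its complement, is infeasible for every $f$. In any other query, each register spells at most one string, and so do the bits of $u$. Hence $m+1$ evaluations of $f$ suffice to answer the query.

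Finding a solution takes at least $2^m-2$ evaluations. To see this, let an adversary keep a *head*, initially $0$. When the head is evaluated, the adversary returns the least unevaluated string above it, which becomes the head. Every other newly evaluated string is declared a fixed point. The head is always the least unevaluated string.

Suppose three strings $u_0<u_1<u_2$ remain unevaluated, with $u_0$ the head. The adversary can continue the path as $u_0\to u_1$ or as $u_0\to u_1\to u_2$, fixing all other unevaluated strings. The unique solution is $u_0$ in the first case and $u_1$ in the second. Hence at least $(2^m-2)/(m+1)$ feasibility queries are needed. □

**Proof of Corollary 1:** The exchange $\{(0,2),(1,0)\}$ is indirect, which gives hardness. For membership in PLS, start from the zero allocation. Take as neighbors the feasible test vectors and the feasible vectors differing in at most $k$ components. Maximize $\sum_{j=1}^h\nu_j(\vec r)(M+1)^{h-j}$, which represents the lexicographic order. By Lemma 1, the local optima are exactly the required allocations. □

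### 5.4 Direct Exchanges

Now $p>q\ge2$, and $p$ may be far larger than $q$. We must ensure that any maximally fair allocation which reveals no answer permits all $p$ lifts at once. We therefore spread the answer over $p$ shares, any $q$ of which determine it.

Fix a field $\mathbb F$ of size $2^\ell\ge p$ and distinct points $\xi_1,\dots,\xi_p\in\mathbb F$. Consider polynomials $F$ of degree less than $q$ with coefficients in $\mathbb F^d$. Each is declared *accepted* or *rejected*. Any $q$ of the values $F(\xi_k)$ determine $F$, by interpolation in each of the $d$ coordinates separately.

For each $k\le p$, form a *group* of share sessions, with two sessions for every possible value of $F(\xi_k)$. A *box* is a union of nonempty subsets of $q$ distinct groups. A family of boxes is *correct* if $q$ share sessions from distinct groups lie in a common box exactly when they interpolate to a rejected polynomial.

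**Lemma 5** *From a correct family of boxes one can build a layered unicast network with $\Theta(|\mathbb F|^d)$ sessions, boundedly many layers of bounded bandwidth per session, and $O(1)$ shared links per box and per group. Suppose some polynomial is accepted, and let $\vec r$ be a maximally fair allocation that does not admit $\pi$. Then at least $q$ share sessions have positive utility, they lie in distinct groups, and any $q$ of them interpolate to an accepted polynomial.*

**Proof of Lemma 5:** Let $H\ge2$ bound the values of $\pi$. Put $\Lambda=(q+1)H+1$ and $B=\Lambda^{H-1}$. The share sessions are graded with parameters $\Lambda,H$.

For each upper rise add a session $U_t$ with $\beta_t$ layers. Its layer $\alpha_t+1$ has bandwidth $B$, and its other layers have bandwidth 1. Regard $\{U_t\}$ as an additional group.

A session is *on* if it receives its layer of bandwidth $B$. Share sessions that are off consume nothing. The other layers of any $q+1$ sessions total at most $(q+1)H\Lambda^{H-2}<B$. The links are as follows.

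- (M1) Each group of share sessions has a link of capacity $2B-1$. It is respected exactly when at most one of them is on.
- (M2) Each box, together with each group disjoint from it, has a link of capacity $(q+1)B-1$. It is respected exactly when at most $q$ of its sessions are on.
- (M3) Each box has a link of capacity $\sum_{k=1}^q\Upsilon(x_k)$, which is at least $qB$.

Let $I$ be the set of share sessions that are on under $\vec r$. They lie in distinct groups by (M1).

If $|I|<q$, choose a share session in a group that misses $I$. In its test vector at most $q$ share sessions are on, each with utility 1, and every $U_t$ is off. This vector is feasible, contrary to Lemma 1. So $|I|\ge q$.

Suppose $q$ members of $I$ lie in a box. By (M1) and (M2), no other session is on. Each $U_t$ then has utility $\alpha_t$, since its earlier layers can be added without overloading a link.

We claim that the utilities on $I$ are a rearrangement of $x_1,\dots,x_q$. Otherwise Lemma 2 gives a member of $I$ whose test vector respects the (M3) link of this box. Every other (M3) link has the same capacity and draws its load from a subset of $I$. No further session turns on, so (M1) and (M2) hold as well. This contradicts Lemma 1 and proves the claim.

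Let $F$ be accepted. For each $k$, at least one of the two sessions for $F(\xi_k)$ is off. Lift it to $y_k$. Demote all of $I$ to $0$, and raise each $U_t$ to $\beta_t$. This is the exchange $\pi$.

Each group now has exactly one session on. Each box has at most $q-1$ sessions on, since $F$ is accepted. So (M1) and (M2) hold, and every (M3) link has load below $qB$. Thus $\vec r$ admits $\pi$, a contradiction. No $q$ members of $I$ lie in a box, and the lemma follows. □

**Proof of Theorem 2, part 3:** Take a $\kappa$-CNF formula with $N$ variables, and let $d=\lceil N/(q\ell)\rceil$. After padding, identify the variables with the bits of the coefficients of $F$. Accept $F$ if it satisfies the formula.

The variables of a clause lie in a set $J$ of at most $\kappa$ of the $d$ coordinates. Choose $q$ groups, and prescribe the coordinates in $J$ of a share in each. This determines whether the clause is satisfied. Whenever it is falsified, form the box of all sessions in these groups that match the prescription.

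The resulting family is correct and has at most $2^p|\mathbb F|^{\kappa q}$ boxes per clause. So the network can be written down in time $2^{N/q}\,\mathrm{poly}(N)$. Run the assumed algorithm, interpolate $q$ share sessions that are on, and check the resulting assignment. By Lemma 5 this succeeds whenever the formula is satisfiable. The total time is $2^{cN/q}\,\mathrm{poly}(N)$.

For the query bound, accept a single hidden polynomial. Make a box of every set of $q$ share sessions from distinct groups that interpolates to a different polynomial. A query violating (M1) is always infeasible. Any other query is answered by testing at most $\binom pq$ polynomials for acceptance, since only a box with $q$ sessions on can cause an overload.

By Lemma 5 the output identifies the hidden polynomial. In the worst case this requires $|\mathbb F|^{dq}-1$ tests, and hence $\Omega(M^q)$ queries. □

### 5.5 Proof of the Classification and Exponent Theorems

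**Proof of Theorem 3:** If $\mathcal R\subseteq\mathcal D_q$, every $\mathcal D_q$-fair allocation is $\mathcal R$-fair. On layered networks our algorithm needs only feasibility tests, so Theorem 1 gives (b) and (c).

If (a) fails, then $\mathcal R$ contains a non-improving exchange, an indirect exchange, or direct exchanges of arbitrarily large cost. Theorem 2 rules out (b) in each case. It rules out (c) outright in the first case. In the second case, (c) would solve every PLS problem in polynomial time. In the third, (c) would solve 3-SAT in time $O(2^{\delta N})$ for every $\delta>0$. □

For the last theorem we let the demoted receivers carry information too. This doubles the leading term of the exponent.

**Proof of Theorem 4:** Split the variables of a $\kappa$-CNF formula, after padding, into $2q-3$ blocks of $d$ bits. Append to the first $q-1$ blocks their bitwise parity, obtaining $q$ words. Do the same for the other $q-2$ blocks, obtaining $q-1$ words. Any $q-1$ words of the first kind and $q-2$ of the second determine the assignment, coordinate by coordinate.

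Create groups $S_1,\dots,S_q$ for the words of the first kind and $T_1,\dots,T_{q-1}$ for those of the second. Each group has one session, with one unit layer, for each word in $\{0,1\}^d$. A *selector* is a served session in some $S_k$. A *hole* is an unserved session in some $T_j$. The links are as follows.

1. Each $S_k$ has a link of capacity 1.
2. Each $S_k\cup T_j$ has a link of capacity $2^d$.
3. Take a clause, $q-1$ of the groups $S_k$ and $q-2$ of the groups $T_j$. In each of these groups, prescribe the word at the coordinates used by the clause. For every prescription that falsifies the clause, make a link. It carries the matching sessions of the chosen $S_k$ and the non-matching sessions of the chosen $T_j$. Its capacity is $q-2$ plus the number of the latter sessions.

Given the first family, a link of the third family is overloaded exactly when each chosen $S_k$ has a matching selector and every hole in the chosen $T_j$ matches. The network has size $2^d\,\mathrm{poly}(N)$.

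The *home* allocation, with no selectors and no holes, is feasible. Suppose the formula is satisfiable. Placing one selector or hole in each group, according to a satisfying assignment, is then feasible too. It is reached from home by $q$ lifts and $q-1$ demotions, so home is not $\mathcal D_q$-fair.

Let a $\mathcal D_q$-fair allocation have $\sigma\le q$ selectors and $\eta$ holes. Returning home takes $\eta$ lifts and $\sigma$ demotions, so $\eta\le\sigma$. As the allocation is not home, $\sigma\ge1$. The second family of links then forces a hole in every $T_j$. Therefore

$$q-1\le\eta\le\sigma\le q .$$

So at least $q-1$ groups $S_k$ have a selector, and at least $q-2$ groups $T_j$ have exactly one hole. Decode an assignment from these words. By the third family of links, it satisfies every clause.

An $O(n^c)$ algorithm with $c\ge1$ thus decides $\kappa$-SAT in time $2^{cN/(2q-3)}\,\mathrm{poly}(N)$ for every $\kappa$. Under SETH, $c\ge2q-3$. □

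## 6 Conclusion and Discussion

Maximal fairness can be strengthened to $\mathcal D_q$-fairness, for any fixed $q$, in the full model of [16]. Among the refinements defined in Section 3, nothing beyond these rules is tractable in layered networks. This is unconditional for deterministic query algorithms. For running time it rests on ETH and the hardness of PLS.

The hardness of two-receiver exchanges depends on unequal layer bandwidths, one of the features that [16] added to the model of [15]. Suppose instead that all sessions are unicast with unit layers, and that $s$ is below its maximum utility in a maximally fair allocation. By Lemma 1, $s$ crosses a link with less than one spare unit on which no utility exceeds $r_s+1$. An indirect exchange between two receivers that lifts $s$ would add at least two units to this link and free at most one. So no such exchange is available. A full classification for equal layers remains open.

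Two other questions remain. For a general refinement whose exchanges are all direct and whose largest cost is $q\ge2$, our bounds under SETH place the optimal exponent between $q$ and $2q+O(1)$. Also, rules that use the sizes of utility differences, such as approximate lexicographic optimality, lie outside this classification.
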